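# One Inequality Suffices: A Short Proof that PCA of Merged Checkpoints Finds the River

Claude

*Autonomous unpublished manuscript*

## Abstract

Extra-Merge (Zhou et al., 2026) improves a language model by extrapolating along the first principal component of its averaged checkpoints. Its main theorem says that, in a river-valley landscape, this component aligns with the river. We give a self-contained proof of the theorem, with the stated constant, in a few lines. The proof rests on one observation: **along the river, the sample variance equals the population variance exactly**. A single triangle inequality then gives both the population claim and the sample claim, and no perturbation theorem is needed. The observation also repairs a step of the original proof, and it yields an explicit error rate that needs neither an eigengap nor a concentration assumption.

## 1. Introduction

Averaging late checkpoints is a cheap way to lower the loss of a pre-trained language model (Kaddour, 2022; Li et al., 2025). Zhou et al. (2026) report that successive averages lie close to a line, and that moving further along this line lowers the loss again. They explain this in the river-valley model of Wen et al. (2024), where training drifts along a flat direction $v$, the *river*, and fluctuates in the remaining sharp directions, the *mountains*.

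Their main theorem (Theorem 5.4, formally Theorem C.7) concerns the population covariance $\Sigma$ and the sample covariance $\hat\Sigma$ of the merged checkpoints. Suppose the river variance exceeds the largest mountain variance by $\delta>0$. Then $v$ is the unique top eigenvector of $\Sigma$, and the top eigenvector $\hat u$ of $\hat\Sigma$ satisfies
$$
\sin\angle(\hat u,v)\le \|\hat\Sigma-\Sigma\|/\delta .
$$

The original proof first determines the spectrum of $\Sigma$ and then quotes this bound as the Davis–Kahan theorem. The estimate itself is therefore left to a citation. Moreover, the quoted form is false for general matrices. For $\Sigma=\operatorname{diag}(5,1)$ and $\hat\Sigma=\operatorname{diag}(3,4)$, the left side is $1$ and the right side is $3/4$. The valid general statement has an extra factor of $2$ (Yu et al., 2015). This leads to a question:

> *Can the alignment theorem, with its stated constant, be read directly off the training dynamics?*

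It can. This paper makes three contributions.

- **A one-inequality proof.** Both conclusions of the theorem are cases of inequality (6) below. The complete proof, in Appendix A.2, uses no lemma and no cited result.
- **An explicit rate.** The same observation bounds the expected squared sine in terms of the merging hyperparameters.
- **The scope of the constant.** If $\Sigma$ also averages over a random starting position on the river, our argument gives the constant $2$. We show that no smaller constant is then possible.

## 2. Related Works

**Model Merging and Trajectory Geometry.** Iterate averaging is classical in stochastic approximation (Polyak & Juditsky, 1992) and widely used in deep learning (Izmailov et al., 2018). Antognini & Sohl-Dickstein (2018) compare PCA of training trajectories with PCA of random walks and Ornstein–Uhlenbeck processes. Wei et al. (2026) use rank-1 extrapolation in reinforcement-learning fine-tuning. The closest work is Zhou et al. (2026), to whom the setting and the statements of Theorems 1 and 2 belong. Theirs is the only earlier proof of Theorem 2 that we know.

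**Eigenvector Perturbation.** The $\sin\theta$ theorem of Davis & Kahan (1970) uses a gap between sample and population eigenvalues. Yu et al. (2015) pass to a population gap through Weyl's inequality, at the cost of a factor $2$. They show by diagonal examples like the one above that this factor is necessary. The standard route thus needs the spectrum of $\Sigma$, a residual estimate and an eigenvalue perturbation bound, and it still misses the stated constant.

Two devices in our proof are well known. Projecting an eigenvalue equation away from the target vector underlies the classical residual bounds (Parlett, 1998, Chapter 11; Nakatsukasa, 2018, proof of Theorem 3.1). Bounding a perturbed top eigenvalue from below by testing on the unperturbed vector is also standard; Vu (2011, Section 3) does this for singular values. What we add is that, for merged checkpoints, this test loses nothing. That fact removes the eigenvalue perturbation step and lets one estimate serve for both $\Sigma$ and $\hat\Sigma$.

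## 3. Preliminaries

**Problem Setup.** Fix $d\ge2$ and a unit vector $v\in\mathbb R^d$, and put $P=I-vv^\top$. Norms are Euclidean for vectors and operator norms for matrices. For a unit vector $u$,
$$
\sin\angle(u,v)=\|Pu\|=\sqrt{1-(u^\top v)^2}.
$$
At the point $w_\star+tv+z$ with $z\perp v$, the loss is $\ell(t)+\frac12z^\top Hz$. The matrix $H$ is symmetric, $Hv=0$, and its eigenvalues on $v^\perp$ are $\lambda_1,\dots,\lambda_{d-1}$. The learning rate $\eta>0$ satisfies $0<\eta\lambda_j<2$ for all $j$.

**River-Valley Dynamics.** Count time from the first checkpoint and write the iterates as $w_k=w_\star+t_kv+z_k$ with $z_k\perp v$. In these coordinates, the SGD model of Zhou et al. (Assumptions C.2–C.4) is
$$
t_{k+1}=t_k-\eta\big(\ell'(t_k)+\mu_F\big),\qquad z_{k+1}=(I-\eta H)z_k+\eta g_k. \tag{1}
$$
Here $\mu_F$ is a constant drift. The $g_k$ are i.i.d. and independent of the initial state, with mean zero and covariance $\sigma^2P$. We do not need them to be Gaussian.

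The river recursion has no noise, so $t_0$ is a number determined by the initialization. Section 4.4 treats random $t_0$. The vector $z_0$ has mean zero and finite second moment. Centered mountain noise is also used in the original proof. It follows from stationarity, since $\mathbb Ez=(I-\eta H)\mathbb Ez$ forces $\mathbb Ez=0$.

**Merged Checkpoints.** Checkpoints are $T$ steps apart. We form $K\ge2$ sliding averages of $N$ checkpoints each, and center them:
$$
\bar w_s=\frac1N\sum_{i=0}^{N-1}w_{(s+i)T}=w_\star+\bar t_sv+\bar z_s,\qquad
x_s=\bar w_s-\frac1K\sum_{r=0}^{K-1}\bar w_r\qquad(0\le s<K).
$$
The sample and population covariances are
$$
\hat\Sigma=\frac1K\sum_{s=0}^{K-1}x_sx_s^\top,\qquad \Sigma=\mathbb E\hat\Sigma .
$$
Population quantities thus average over the noise and over the window index $s$, as in Zhou et al.'s computation of the signal variance. Finally, set
$$
\sigma_{\rm sig}^2=v^\top\Sigma v,\qquad \sigma_{\rm noise}^2=\|P\Sigma P\|,\qquad \delta=\sigma_{\rm sig}^2-\sigma_{\rm noise}^2 ,
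$$
and let $\hat u$ be any unit top eigenvector of $\hat\Sigma$.

## 4. Main Findings

### 4.1 Warmup: Distance to the River

We begin with the companion result on averaging (Theorems 5.3 and C.6 of Zhou et al.). It is used only in Section 4.3. Put
$$
a_j=1-\eta\lambda_j,\qquad \gamma_j=\frac{\eta\sigma^2}{2\lambda_j-\eta\lambda_j^2},\qquad \varepsilon=\max_j|a_j|^T,\qquad B=\Big(1+\frac{2\varepsilon}{1-\varepsilon}\Big)\sum_{j=1}^{d-1}\gamma_j .
$$

**Theorem 1 (Merging damps the mountain component).** *If $(z_k)$ is stationary, the distance $\|\bar z_s\|$ from a merged checkpoint to the river satisfies*
$$
\mathbb E\|\bar z_s\|^2=\sum_{j=1}^{d-1}\frac{\gamma_j}{N^2}\Big[N+2\sum_{r=1}^{N-1}(N-r)a_j^{rT}\Big]\le\frac BN .
$$

Appendix A.1 contains the proof. It is the same autocovariance calculation as the original, written for arbitrary weights so that we can reuse it.

### 4.2 Alignment of the Principal Component

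We now state the main theorem.

**Theorem 2 (PCA finds the river).** *If $\delta>0$, then $v$ is the unique unit top eigenvector of $\Sigma$, up to sign. Moreover, for every realization of the noise,*
$$
|\hat u^\top v|^2\ge1-\Big(\frac{\|\hat\Sigma-\Sigma\|}{\delta}\Big)^2 . \tag{2}
$$

Appendix A.2 contains the proof. The idea is that $\hat\Sigma$ stretches its top eigenvector by a factor of at least $\sigma_{\rm sig}^2$, while $\Sigma$ stretches the mountain part of that vector by at most $\sigma_{\rm noise}^2$. The difference must come from $\hat\Sigma-\Sigma$.

Since (2) always holds, it holds with probability $1-\alpha$ under any concentration assumption, which is the form in Theorem C.7 of Zhou et al. For the form in their Theorem 5.4, take $\sigma_{\rm noise}>0$ and put $\rho=\sigma_{\rm sig}^2/\sigma_{\rm noise}^2$ and $C=\|\hat\Sigma-\Sigma\|/\sigma_{\rm noise}^2$. Then $\delta>0$ means $\rho>1$, and (2) reads
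$$
\sin\angle(\hat u,v)\le \frac{C}{\rho-1}.
$$

### 4.3 Implications for Hyperparameters

Theorem 2 leaves $\|\hat\Sigma-\Sigma\|$ to be estimated. The observation behind its proof also lets us bypass that quantity.

**Theorem 3 (An explicit rate).** *If $\sigma_{\rm sig}>0$, then, whatever the sign of $\delta$,*
$$
\mathbb E\sin^2\angle(\hat u,v)\le\frac{\operatorname{tr}(P\Sigma P)}{\sigma_{\rm sig}^2}.
$$
*If $(z_k)$ is stationary and $\ell'(t_k)+\mu_F\ge c>0$ between the first and last checkpoints, then*
$$
\mathbb E\sin^2\angle(\hat u,v)\le\frac{B}{(\eta Tc)^2}\,\min\Big\{\frac{4}{KN^2},\ \frac{12}{N(K^2-1)}\Big\}. \tag{3}
$$

Appendix A.3 contains the proof. The bound has two practical consequences.

- **Confidence.** By Markov's inequality, with probability at least $1-\alpha$ the squared sine is at most $1/\alpha$ times the right side of (3).
- **Window sizes.** The second term in the minimum matches the $N(KT)^2$ signal-to-noise scaling of Zhou et al. The first term uses the cancellation between overlapping windows and is smaller whenever $K\le3N$. For their choice $N=8$, $K=4$, the two terms are $1/64$ and $1/10$.

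### 4.4 Random Starting Positions

Suppose $t_0$ is random and independent of the mountain process. Theorem 2 then applies conditionally on $t_0$. It also applies unconditionally when $\ell'$ is constant, because the $x_s$ then do not depend on $t_0$. The remaining possibility is that $\Sigma$ pools runs that travel along the river at different speeds. Under that reading, (2) is false in general.

**Proposition 4 (Pooling runs costs a factor of two).** *Let $t_0$ be random as above, and let $\Sigma=\mathbb E\hat\Sigma$ be finite, with the expectation also taken over $t_0$. If $\delta>0$, then $v$ is still the unique unit top eigenvector of $\Sigma$ up to sign, and*
$$
\sin\angle(\hat u,v)\le2\|\hat\Sigma-\Sigma\|/\delta .
$$
*For every $\alpha\in(0,1)$ and every constant below $2$, some instance of (1) with stationary Gaussian $(z_k)$ violates the bound with that constant, with probability at least $1-\alpha$. For the constant $1$, one can also make $\|\hat\Sigma-\Sigma\|/\delta$ arbitrarily small on the same event.*

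Appendix A.4 contains the proof.

## 5. Conclusion and Future Works

The alignment theorem behind Extra-Merge follows from one triangle inequality, because the river carries no sampling error. The same fact gives an explicit rate in $N$, $K$ and $T$. Like the original theorem, our results concern a straight river with noise confined to the mountains. Natural next steps are to allow a slowly turning river and to turn (3) into a guarantee on the loss after extrapolation.

## Appendix A. Proofs

### A.1 Theorem 1: Merging Damps the Mountain Component

*Proof.* Let $y_k$ be the coordinate of $z_k$ along the $j$-th vector of an orthonormal eigenbasis of $H$ on $v^\perp$. By (1), $y_{k+1}$ is $a_jy_k$ plus a centered term of variance $\eta^2\sigma^2$ that is independent of the past. Stationarity gives $\mathbb Ey_k^2=\eta^2\sigma^2/(1-a_j^2)=\gamma_j$, and hence $\mathbb E[y_ky_{k+n}]=a_j^n\gamma_j$ for $n\ge0$. For any finite family of real weights $\omega_m$,
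$$
\mathbb E\Big\|\sum_m\omega_mz_{mT}\Big\|^2=\sum_j\gamma_j\sum_{m,n}\omega_m\omega_n\,a_j^{|m-n|T}\le B\sum_m\omega_m^2 . \tag{4}
$$
The inequality uses $|\omega_m\omega_n|\le(\omega_m^2+\omega_n^2)/2$ and $\sum_{n\in\mathbb Z}\varepsilon^{|n|}=1+2\varepsilon/(1-\varepsilon)$. Now take $N$ consecutive weights equal to $1/N$. There are $N$ pairs with $m=n$, and $2(N-r)$ pairs with $|m-n|=r$ for $1\le r<N$. ∎

### A.2 Theorem 2: PCA Finds the River

*Proof.* By (1), every $t_k$ is non-random and every $z_k$ has mean zero. So $v^\top x_s$ is non-random and $\mathbb E[Px_s]=0$, which gives
$$
v^\top\hat\Sigma v=v^\top\Sigma v=\sigma_{\rm sig}^2,\qquad P\Sigma v=\frac1K\sum_s(v^\top x_s)\,\mathbb E[Px_s]=0 . \tag{5}
$$
Let $S$ be either $\Sigma$ or $\hat\Sigma$, and let $u$ be a unit top eigenvector of $S$. By (5), its eigenvalue is at least $v^\top Sv=\sigma_{\rm sig}^2$, and $P\Sigma=P\Sigma P$. Therefore
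$$
\sigma_{\rm sig}^2\|Pu\|\;\le\;\|PSu\|\;=\;\big\|(P\Sigma P)Pu+P(S-\Sigma)u\big\|\;\le\;\sigma_{\rm noise}^2\|Pu\|+\|S-\Sigma\| . \tag{6}
$$
Thus $\delta\|Pu\|\le\|S-\Sigma\|$. For $S=\Sigma$ this says $u=\pm v$. For $S=\hat\Sigma$ it is (2). ∎

**Remark.** Inequality (6) holds for every symmetric $S$ with $v^\top Sv\ge\sigma_{\rm sig}^2$. So (2) also holds, with the same $\Sigma$, if the sample covariance is normalized by $K-1$.

### A.3 Theorem 3: An Explicit Rate

*Proof.* The matrix $\hat\Sigma$ is positive semidefinite, and by (5) its top eigenvalue is at least $\sigma_{\rm sig}^2$. Hence $\sigma_{\rm sig}^2\,\hat u\hat u^\top\preceq\hat\Sigma$. Multiply by $P$ on the left and right, then take traces and expectations. This gives the first claim.

For the second, write the two variances as sums over pairs $0\le r,s<K$:
$$
\sigma_{\rm sig}^2=\frac1{2K^2}\sum_{r,s}(\bar t_r-\bar t_s)^2,\qquad
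\operatorname{tr}(P\Sigma P)=\frac1{2K^2}\sum_{r,s}\mathbb E\|\bar z_r-\bar z_s\|^2 .
$$
Each step lowers $t_k$ by at least $\eta c$, so $|\bar t_r-\bar t_s|\ge\eta Tc\,|r-s|$. Since $\sum_{r,s}(r-s)^2=K^2(K^2-1)/6$,
$$
\sigma_{\rm sig}^2\ge(\eta Tc)^2\,\frac{K^2-1}{12}.
$$
In $\bar z_r-\bar z_s$ the shared checkpoints cancel, leaving $2\min\{|r-s|,N\}$ weights equal to $\pm1/N$. By (4) and $\sum_{r,s}|r-s|=K(K^2-1)/3$,
$$
\operatorname{tr}(P\Sigma P)\le\frac{B}{K^2N^2}\sum_{r,s}\min\{|r-s|,N\}\le B\min\Big\{\frac{K^2-1}{3KN^2},\ \frac1N\Big\}.
$$
Dividing the two bounds gives (3). ∎

### A.4 Proposition 4: Pooling Runs Costs a Factor of Two

*Proof.* **Upper bound.** Independence still gives $P\Sigma v=0$. The top eigenvalue of $S$ is at least $v^\top Sv\ge\sigma_{\rm sig}^2-\|S-\Sigma\|$. Using this in the first step of (6) gives $\delta\|Pu\|\le2\|S-\Sigma\|$. Take $S=\Sigma$ and $S=\hat\Sigma$ as before.

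**A family of examples.** Let $M$ be a positive definite $2\times2$ matrix with $M_{11}<1$ and $M_{12}>0$. We construct instances in which $\Sigma$ approaches $vv^\top$ and, with high probability, $\hat\Sigma$ approaches a copy of $M$.

For $b,h>0$ and $|\kappa|<1$, the three planar points $(b\kappa^k,h(-1)^k)$, $k=0,1,2$, have correlation coefficient
$$
\frac{1-\kappa}{2\sqrt{1+\kappa+\kappa^2}} .
$$
This takes every value in $(0,1)$. We can therefore choose $\kappa$, and then $b$ and $h$, so that the three points have covariance $M$.

Take $N=T=\eta=1$, $K=3$ and $\ell'(t)+\mu_F=(1-\kappa)t$, so that $t_k=\kappa^kt_0$. Let $t_0=b$ with probability $1-\alpha/2$. Otherwise let $t_0$ take the larger value for which $\mathbb Et_0^2=b^2/M_{11}$. Then $\sigma_{\rm sig}^2=1$.

For the mountains, use Gaussian noise and set
$$
\beta=1-\frac1d,\qquad H=(1+\beta)P,\qquad z_0\sim\mathcal N\Big(0,\frac{h^2P}{d-1}\Big),\qquad \sigma^2=\frac{(1-\beta^2)h^2}{d-1}.
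$$
The process $(z_k)$ is stationary. For large $d$ we have $\ell''<1+\beta$, so $v$ is the flattest direction.

Let $d\to\infty$. Centering only lowers second moments, so $\sigma_{\rm noise}^2\le h^2/(d-1)$. Hence $\|\Sigma-vv^\top\|\to0$ and $\delta\to1$. Also $\|z_0\|\to h$ in probability, and $\mathbb E\|z_{k+1}+z_k\|^2=2(1-\beta)h^2\to0$. So, given $t_0=b$,
$$
\|\hat\Sigma-QMQ^\top\|\to0\ \text{ in probability},\qquad Q=\big[\,v,\ z_0/\|z_0\|\,\big].
$$
Both matrices are supported on the span of $v,z_0,z_1,z_2$, which has dimension at most four. The top eigenvalue of $M$ is simple, with eigenvector $p=(\cos\phi,\sin\phi)^\top$ for some $\phi\in(0,\pi/2)$. By continuity of simple eigenvectors, given $t_0=b$,
$$
\sin\angle(\hat u,v)\to\sin\phi,\qquad \|\hat\Sigma-\Sigma\|/\delta\to\|M-e_1e_1^\top\|
$$
in probability, where $e_1=(1,0)^\top$. Strict inequalities satisfied by these limits therefore hold with probability at least $1-\alpha$ for large $d$.

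**Two choices of $M$.** First take $M=\frac12I+\xi pp^\top$ with $0<\xi<\frac12$. Then $\|M-e_1e_1^\top\|\le\frac12+\xi$. Choosing $\xi$ near $0$ and $\phi$ near $\pi/2$ rules out every constant below $2$.

Next take $0<\phi<\pi/4$ and $q=(-\sin\phi,\cos\phi)^\top$, and let $M=\cos^2\!\phi\;pp^\top+\sin^2\!\phi\;qq^\top$. This is an equality case of the $\sin2\theta$ theorem of Davis & Kahan (1970). It has $M_{11}=\cos^4\phi+\sin^4\phi<1$ and $M_{12}=\sin\phi\cos\phi\cos2\phi>0$. Since $e_1=\cos\phi\;p-\sin\phi\;q$,
$$
\|M-e_1e_1^\top\|=\sin\phi\cos\phi\,\|pq^\top+qp^\top\|=\sin\phi\cos\phi<\sin\phi .
$$
So the constant $1$ fails, and taking $\phi$ small makes $\|\hat\Sigma-\Sigma\|/\delta$ as small as desired. ∎
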